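# Multiplier Rules for Helbig's Approximate Solutions in Geodesically Convex Pareto Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Helbig's approximate solutions of Pareto problems on the product of a normed space and a Hadamard manifold. The data are continuous, geodesically convex, and $L$-Lipschitz in the manifold variable. The Fritz John rule of Gutiérrez, Jiménez and Novo extends with unchanged tolerance if the chart defining the ε-subgradients is treated as an additional multiplier. With the usual Riemannian ε-subdifferential, it holds unchanged for all such problems only on flat manifolds. On a domain of radius $R$ and curvature at least $-\kappa$, we prove it with the tolerance increased by $3R(\kappa L\varepsilon^2)^{1/3}$. The increase is $O(\varepsilon^{4/5})$ if the data have uniformly Lipschitz gradients in the manifold variable, the set constraint on that variable is inactive, and the manifold is symmetric or negatively curved. Neither exponent can be improved in general. A saddle-point theorem follows under Slater's condition.

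**Mathematics Subject Classifications.** 90C29, 90C46, 53C20

**Key words:** Approximate solutions, Hadamard manifolds, ε-Pareto optimality, ε-Saddle-points, ε-Subdifferential

## 1. Introduction

A multiplier rule for approximate solutions expresses near optimality through ε-subgradients of the individual data functions at the candidate point. Strodiot et al. (1983) gave such a rule for convex scalar programs. Gutiérrez et al. (2005, Theorem 3.2) obtained one for Helbig's approximate solutions of convex Pareto problems in normed spaces.

Later work includes sequential conditions without constraint qualifications (Boţ et al., 2008), conditions for approximate proper solutions (Kesarwani et al., 2019) and nonlinear scalarizations (García-Castaño and Melguizo-Padial, 2025). The ε-subdifferential rules in this literature rest on the sum formula for convex functions on a linear space (Hiriart-Urruty, 1982).

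Many problems, for example over positive definite matrices, are convex only along the geodesics of a Hadamard manifold. Sum rules and Kuhn–Tucker conditions are known there for exact solutions (Udrişte, 1994; Li et al., 2011; Bergmann and Herzog, 2019). Approximate solutions are harder, because linear functions of normal coordinates need not be geodesically affine (Kristály et al., 2016).

The closest work known to us is that of Bergmann et al. (2024), who obtain ε-subgradients by transporting subgradients and adding a curvature remainder. Combining such an estimate directly with Ekeland's principle leads to an error of order $\varepsilon^{1/2}$. To our knowledge, the correct order has not been determined.

We extend the theorem of Gutiérrez et al. to products of a normed space and a Hadamard manifold, for data that are Lipschitz in the manifold variable. No error arises when the chart may be chosen together with the multipliers. With the usual ε-subdifferential on a bounded domain, the worst error has order $\varepsilon^{2/3}$, and our constant is independent of the dimension and of the number of functions. For smooth data on a symmetric or negatively curved manifold, with an inactive set constraint on the manifold variable, the worst order is $\varepsilon^{4/5}$.

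Section 2 fixes the notation and the geometric tools. Section 3 proves the multiplier rules and their sharpness. Section 4 derives a saddle-point theorem, and Section 5 gives conclusions.

## 2. Notation and Preliminaries

Let $X$ be a real normed space with dual $X^*$. Let $H$ be a finite-dimensional Hadamard manifold, that is, a complete simply connected Riemannian manifold of nonpositive sectional curvature. We allow $H$ to be a single point. Its distance is $d$, and $\log_y$ is the inverse of $\exp_y$.

A geodesic of $X\times H$ is a pair formed by an affinely parametrized segment and a geodesic. Convexity always refers to geodesics. We consider

$$\operatorname{Min}\{f(z)\mid z\in K\},\qquad K=\{z\in(Q\cap M)\times W\mid g_j(z)\le0,\ j=1,\dots,m\},\tag{1}$$

where $f=(f_1,\dots,f_p)$ and $m=0$ is allowed. The following assumptions hold throughout.

- $Q=\{x\in X\mid Ax=b\}$, where $A:X\to\mathbb R^l$ is linear and continuous. The set $M\subset X$ is closed and convex, and $Q\cap\operatorname{int}(M)\ne\emptyset$.
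- $W\subset H$ is closed and convex, and lies in an open convex set $U$.
- The functions $f_i,g_j:X\times U\to\mathbb R$ are continuous and convex. For every $x$, the functions $f_i(x,\cdot)$ and $g_j(x,\cdot)$ are $L$-Lipschitz.

**DEFINITION 2.1** (Helbig, 1992). Let $h\in\operatorname{int}(\mathbb R^p_+)$ and $\varepsilon\ge0$. We write $z_0\in\operatorname{Min}_{\varepsilon,h}(f,K)$ if $z_0\in K$ and $\langle h,f(z_0)-f(z)\rangle\le\varepsilon$ for every $z\in K$ with $f(z)\le f(z_0)$ componentwise.

Multiplying $(\varepsilon,h)$ by a positive number does not change this set, so we assume $\sum_i h_i=1$.

Fix $z_0=(x_0,y_0)\in K$. Write $T=T_{y_0}H$, $\exp=\exp_{y_0}$ and $\log=\log_{y_0}$. Let $P_u$ be parallel transport along $t\mapsto\exp tu$, $0\le t\le1$. By a *chart* we mean any map $\Phi:U\to T$ with $\Phi(y_0)=0$.

**DEFINITION 2.2.** For $\eta\ge0$, the set $\partial^\Phi_\eta\varphi(z_0)$ consists of the pairs $(x^*,v)\in X^*\times T$ such that

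$$\varphi(x,y)\ge\varphi(z_0)+\langle x^*,x-x_0\rangle+\langle v,\Phi(y)\rangle-\eta,\qquad\forall(x,y)\in X\times U.$$

When $\varphi$ is the indicator function of $M\times W$, we denote it by $N^\Phi_\eta(M\times W,z_0)$.

The choice $\Phi=\log$ gives the usual Riemannian ε-subdifferential. Following the use of a free base point in Bergmann et al. (2021), we also put

$$\Phi_{\bar y}(y)=P_u^{-1}\log_{\bar y}y+u,\qquad \bar y=\exp u\in W.$$

These charts are 1-Lipschitz, because $\log_{\bar y}$ is. Their closure $\mathcal C$ for uniform convergence on compact sets is therefore compact. Taking the closure adds nothing when $W$ is bounded, and $\mathcal C=\{\log\}$ when $H$ is flat.

A convex function $\psi$ on $U$ is called *$\beta$-smooth* if $\psi(c(t))-\beta t^2/2$ is concave for every unit speed geodesic $c$ in $U$. This holds when its gradient is $\beta$-Lipschitz.

We use the following standard facts (Karcher, 1977; Udrişte, 1994; Sakai, 1996).

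(a) The functions $d$ and $d^2$ are jointly convex. The function $d(\cdot,W)$ is convex, and the projection onto $W$ is nonexpansive.

(b) A finite convex function $\psi$ on $U$ has a sublinear directional derivative at each $y$. It is the support function of the nonempty set
$$\partial\psi(y)=\{w\mid\psi(y')\ge\psi(y)+\langle w,\log_yy'\rangle,\ \forall y'\in U\}.$$
Hence exact subdifferentials are additive.

(c) Let $\mathcal R$ be the curvature tensor, with $\langle\mathcal R(w,\xi)\xi,w\rangle\le0$. Let $\mathcal H$ be the Hessian of $\frac12d(\cdot,y')^2$ at $y$, and put $\xi=\log_yy'$. If the curvature is at least $-\kappa$ along the geodesic from $y$ to $y'$, then
$$I\le\mathcal H\le(1+\kappa|\xi|^2/3)I,\qquad \mathcal H=I-\tfrac13\mathcal R(\cdot,\xi)\xi+O(|\xi|^3).\tag{2}$$
The expansion is uniform on compact sets.

We also need the following case of the linear ε-sum formula.

**THEOREM 2.3** (Hiriart-Urruty, 1982). *Let $\chi_1,\dots,\chi_n$ be finite convex functions on an open ball $V$ about $0$ in $T$. Suppose that $\chi_k(0)=0$ and $\sum_k\chi_k\ge-\tau$ on $V$. Then there are $v_k\in T$ and $e_k\ge0$ with $\sum_kv_k=0$, $\sum_ke_k=\tau$ and $\chi_k\ge\langle v_k,\cdot\rangle-e_k$ on $V$.*

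Define a smooth map $D:T\times T\to T$ by

$$P_u^{-1}\log_{\exp u}(\exp q)=q-u+D(u,q).\tag{3}$$

Estimates of the next kind go back to Karcher (1977), and the cubic term is known (see Pennec, 2019). We write $|u\wedge q|$ for the area of the parallelogram spanned by $u$ and $q$.

**PROPOSITION 2.4.** *Let $r=\max\{|u|,|q|\}$.*

(i) *If the curvature on $U$ is at least $-\kappa$ and $\exp u,\exp q\in U$, then $|D(u,q)|\le\kappa r^3$.*

(ii) *On bounded sets, the differential of $D$ is $O(r^2)$, and*
$$D(u,q)=\tfrac13\mathcal R(u,q)(q-u/2)+D_4(u,q),\qquad |D_4(u,q)|\le Cr^2|u\wedge q|.$$
*If $H$ is a symmetric space, then also $|D_4(u,q)|\le Cr^5$.*

*Proof.* Let $\mathcal H_s$ be the Hessian of $\frac12d(\cdot,\exp q)^2$ at $\exp su$, transported to $T$. The gradient of this function at $y$ is $-\log_y(\exp q)$. Integrating along $s\mapsto\exp su$ gives

$$D(u,q)=-\int_0^1(\mathcal H_s-I)u\,ds.$$

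By (2), $|D|\le\frac\kappa3r^3\int_0^1(1+s)^2ds\le\kappa r^3$, which is (i). The expansion in (2) now gives

$$D(u,q)=\frac13\int_0^1\mathcal R(u,q-su)(q-su)\,ds+O(r^4)=\tfrac13\mathcal R(u,q)(q-u/2)+O(r^4).$$

By smoothness, the differentials of $D$ and $D_4$ are $O(r^2)$ and $O(r^3)$, respectively. Both maps vanish when $u,q$ are linearly dependent. Projecting the shorter vector onto the line of the longer one moves it by $|u\wedge q|/r$, which proves the first bound on $D_4$.

In a symmetric space, the geodesic symmetry at $y_0$ is an isometry. Thus $D$ is odd and has no term of order four. □

## 3. Multiplier Rules for Approximate Pareto Solutions in Geodesically Convex Programs

We first pass to a scalar problem by the classical separation argument.

**LEMMA 3.1.** *If $z_0\in\operatorname{Min}_{\varepsilon,h}(f,K)$, there is $(\lambda,\mu,\gamma)\in\mathbb R^{p+m+1}_+$ with coordinates summing to one such that*

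$$\langle\lambda+\gamma h,f(z)-f(z_0)\rangle+\langle\mu,g(z)\rangle\ge-\gamma\varepsilon,\qquad\forall z\in(Q\cap M)\times W.\tag{4}$$

*Proof.* Consider the vectors that strictly exceed
$$\big(f(z)-f(z_0),\ g(z),\ \langle h,f(z)-f(z_0)\rangle+\varepsilon\big)$$
in every coordinate, for some $z\in(Q\cap M)\times W$. They form an open convex set, which is stable under addition of nonnegative vectors. By Definition 2.1 it omits $0$. A functional separating it from $0$ is nonnegative, and after normalization it gives (4). □

Let $\tau\ge0$. A *certificate at $z_0$ with chart $\Phi$ and excess $\tau$* is a nonnegative vector $(\eta,\nu,\alpha,\lambda,\mu,\gamma)$ such that

$$\sum_{i=1}^p\lambda_i+\sum_{j=1}^m\mu_j+\gamma=1,\tag{5}$$

$$0\in\sum_{i=1}^p\partial^\Phi_{\eta_i}[(\lambda_i+\gamma h_i)f_i](z_0)+\sum_{j=1}^m\partial^\Phi_{\nu_j}(\mu_jg_j)(z_0)+\operatorname{Im}(A^t)\times\{0\}+N^\Phi_\alpha(M\times W,z_0),\tag{6}$$

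$$\sum_{i=1}^p\eta_i+\sum_{j=1}^m\nu_j+\alpha\le\gamma\varepsilon+\langle\mu,g(z_0)\rangle+\tau.\tag{7}$$

When $H$ is a point and $\tau=0$, these are conditions (7)–(10) of Gutiérrez et al. (2005).

**THEOREM 3.2.** *Consider problem (1) under the assumptions of Section 2, and put $R=\sup_{y\in U}d(y,y_0)$. In (i)–(iii), let $z_0\in\operatorname{Min}_{\varepsilon,h}(f,K)$.*

(i) *There is a certificate with excess $0$ and some chart $\Phi\in\mathcal C$.*

(ii) *If $R<\infty$ and the curvature on $U$ is at least $-\kappa$, where $\kappa\ge0$, there is a certificate with chart $\log$ and excess*
$$3R(\kappa L)^{1/3}(\gamma\varepsilon)^{2/3}.$$

(iii) *Suppose that $R<\infty$, $\varepsilon\le1$, $y_0\in\operatorname{int}(W)$, and all $f_i(x,\cdot)$ and $g_j(x,\cdot)$ are $\beta$-smooth. Suppose also that $H$ is symmetric, or that all sectional curvatures at $y_0$ are negative. Then there is a certificate with chart $\log$ and excess $C(\gamma\varepsilon)^{4/5}$, where $C$ depends only on $H,W,y_0,R,L,\beta$.*

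(iv) *Conversely, if $z_0\in K$ has a certificate with any chart, excess $\tau$ and $\gamma>0$, then $z_0\in\operatorname{Min}_{\varepsilon+\tau/\gamma,h}(f,K)$.*

The proof needs three lemmas. The first removes the linear variable without any loss.

**LEMMA 3.3.** *Let $\varphi_1,\dots,\varphi_n$ be continuous convex functions on $X\times U$, Lipschitz in $y$ uniformly in $x$, with $\varphi_k(z_0)=0$. Suppose that $\sum_k\varphi_k\ge-\delta$ on $(Q\cap M)\times W$. Then there are $x_M^*,x_1^*,\dots,x_n^*\in X^*$, with sum in $\operatorname{Im}(A^t)$, such that*

$$\alpha'=\sup_{x\in M}\langle x_M^*,x-x_0\rangle,\qquad \psi_k(y)=\inf_{x\in X}\{\varphi_k(x,y)-\langle x_k^*,x-x_0\rangle\}$$

*are finite and $\sum_k\psi_k\ge\alpha'-\delta$ on $W$. Each $\psi_k$ is convex and inherits any Lipschitz or smoothness constant common to the functions $\varphi_k(x,\cdot)$.*

*Proof.* On $X^{n+1}$ define

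$$\pi(s_M,s_1,\dots,s_n)=\inf\Big\{\sum_k\varphi_k(x+s_k,y)\ \Big|\ x\in Q,\ x+s_M\in M,\ y\in W\Big\}.$$

Interpolation along geodesics shows that $\pi$ is convex. Choosing $x\in Q\cap\operatorname{int}(M)$ and $y=y_0$ shows that it is bounded above near $0$. Since $\pi(0)\ge-\delta$, it has a subgradient $(x_M^*,x_1^*,\dots,x_n^*)$ at $0$. Thus

$$\sum_k\varphi_k(x_k,y)\ge-\delta+\langle x_M^*,x'-x\rangle+\sum_k\langle x_k^*,x_k-x\rangle\tag{8}$$

for all $x\in Q$, $x'\in M$, $x_1,\dots,x_n\in X$ and $y\in W$.

Varying $x$ shows that $x_M^*+\sum_kx_k^*$ vanishes on $\operatorname{Ker}A$. As $A$ has finite rank, this sum lies in $\operatorname{Im}(A^t)$. Taking $x=x_0$ in (8) shows that $\alpha'$ and each $\psi_k(y_0)$ are finite, and gives the asserted inequality.

Finally, a partial infimum of a jointly convex function is convex. Infima also preserve Lipschitz constants and concavity. In particular, each $\psi_k$ is finite on $U$. □

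The second lemma is a Jensen inequality in normal coordinates. Curvature produces an error of order three. However, it also forces a smooth convex function to bend along the rays responsible for that error, and the balance has order five.

Under the geometric hypotheses of Theorem 3.2(iii), fix $\rho>0$ such that the closed ball of radius $2\rho$ about $y_0$ lies in $W$. In the negatively curved case, take $\rho$ so small that the curvature on this ball is at most some $-\kappa_0<0$.

**LEMMA 3.4.** *Under these hypotheses, let $\psi$ be convex, $L$-Lipschitz and $\beta$-smooth on $U$, with $\psi(y_0)=0$. For every convex combination $u=\sum_jt_jq_j$ with $|q_j|<\rho$, and every $0<\theta\le1/4$,*

$$\psi(\exp\theta u)\le\theta\sum_jt_j\psi(\exp q_j)+C\theta^5,\tag{9}$$

*where $C$ depends only on $H,y_0,\rho,L,\beta$.*

*Proof.* The constant $C$ may change from line to line. The function $\psi$ is differentiable along geodesics, so its sublinear directional derivatives are linear and define a gradient. Put

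$$w(q)=P_q^{-1}\nabla\psi(\exp q),\qquad J(v,q)=|\mathcal R(v,q)q|,$$
$$\Delta(y,y')=\psi(y')-\psi(y)-\langle\nabla\psi(y),\log_yy'\rangle\ge0.$$

*Step 1: comparison of gradients.* Let $y,y'$ be within distance $\rho$ of $y_0$, and let $E$ be the gradient of $\Delta(y,\cdot)$ at $y'$. Then $|E|\le2L$ and

$$0\le\Delta(y,\exp_{y'}\xi)\le\Delta(y,y')+\langle E,\xi\rangle+C|\xi|^2/2,\qquad|\xi|\le\rho.$$

Enlarge $C$ so that $2L/C\le\rho$, and take $\xi=-E/C$. We obtain

$$\big|\nabla\psi(y')-(d_{y'}\log_y)^*\nabla\psi(y)\big|\le C\sqrt{\Delta(y,y')}.\tag{10}$$

*Step 2: bending along a ray.* For $|q|<\rho$ put
$$G(q)=\psi(\exp q)-\theta^{-1}\psi(\exp\theta q)\ge0.$$
We claim that

$$J(w(\theta q),q)\le C\sqrt{G(q)}.\tag{11}$$

We may assume $q\ne0$. The function $k(t)=t\psi(\exp q)-\psi(\exp tq)$ is concave, vanishes at $0$ and $1$, and satisfies $k(\theta)=\theta G(q)$. Hence $k'(\theta)\le G(q)$, $k(1/2)\le G(q)/2$ and $k'(1/2)\ge-G(q)$. For $y=\exp\theta q$ and $y'=\exp(q/2)$ it follows that

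$$\Delta(y,y')+\Delta(y',y)=(1/2-\theta)\big(k'(\theta)-k'(1/2)\big)\le G(q).$$

Write $v=\nabla\psi(y)$, $S=(d_{y'}\log_y)^*$ and $S'=(d_y\log_{y'})^*$. Applying (10) in both directions and using $\|S'\|\le1$, we find

$$|v-S'Sv|\le C\sqrt{G(q)}.$$

Suppose first that the curvature is at most $-\kappa_0$. By Gauss's lemma, $S$ and $S'$ respect the splitting into vectors tangent and normal to the ray. By Rauch's theorem, their norms on normal vectors are at most $s/\sinh s$, where $s=\sqrt{\kappa_0}\,d(y,y')\ge\sqrt{\kappa_0}|q|/4$. The normal part of $v$ therefore satisfies $|q|^2|v_\perp|\le C\sqrt{G(q)}$, which gives (11).

Suppose next that $H$ is symmetric. The curvature tensor is then parallel. In a parallel frame, the Jacobi equation shows that $S$ and $S'$ both act by $s/\sinh s$ on the eigenspace of $-(1/2-\theta)^2\mathcal R(\cdot,q)q$ with eigenvalue $s^2$. On bounded intervals, $s^2\le C(1-s^2/\sinh^2s)$. This gives (11) again.

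*Step 3: the curvature error.* Put $\bar w=w(\theta u)$. We claim that

$$\Big|\sum_jt_j\langle\bar w,D(\theta u,\theta q_j)\rangle\Big|\le C\theta^3\sum_jt_jJ(\bar w,q_j)+C\theta^5.\tag{12}$$

For the cubic term in Proposition 2.4(ii), this follows from

$$\sum_jt_j\mathcal R(u,q_j)u=0,\qquad\langle\bar w,\mathcal R(u,q_j)q_j\rangle=\langle u,\mathcal R(\bar w,q_j)q_j\rangle.$$

In the symmetric case the remainder is $O(\theta^5)$. In the negatively curved case we use

$$|\bar w|\,|u\wedge q_j|\le|u|\,|\bar w\wedge q_j|+|q_j|\,|\bar w\wedge u|,\qquad|\bar w\wedge u|\le\sum_jt_j|\bar w\wedge q_j|.$$

The first is the triangle inequality for sines of angles between lines. Together they bound the contribution of $D_4$ by $C\theta^4\sum_jt_j|\bar w\wedge q_j|$. Distinguishing $|q_j|\ge\theta$ from $|q_j|<\theta$, we have

$$\theta|\bar w\wedge q_j|\le|q_j|\,|\bar w\wedge q_j|+L\theta^2\le\kappa_0^{-1}J(\bar w,q_j)+L\theta^2.$$

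This proves (12).

*Step 4: the balance.* Put $G_j=G(q_j)$ and $\Delta_j=\Delta(\exp\theta u,\exp\theta q_j)$. Differentiate (3) in $q$, and use Proposition 2.4(ii) and $d_q\exp=P_q(I+O(|q|^2))$. This shows that

$$P_{\theta u}^{-1}\big(d_{\exp\theta q_j}\log_{\exp\theta u}\big)P_{\theta q_j}=I+O(\theta^2).$$

By (10), $|\bar w-w(\theta q_j)|\le C(\sqrt{\Delta_j}+\theta^2)$. With (11) we get

$$J(\bar w,q_j)\le C\big(\sqrt{G_j}+\sqrt{\Delta_j}+\theta^2\big).\tag{13}$$

The definitions of $G_j$ and $\Delta_j$ give the identity

$$\psi(\exp\theta u)-\theta\sum_jt_j\psi(\exp q_j)=-\sum_jt_j\big(\theta G_j+\Delta_j+\langle\bar w,D(\theta u,\theta q_j)\rangle\big).$$

Insert (12) and (13). Since $C\theta^3\sqrt{G_j}-\theta G_j\le C^2\theta^5/4$ and $C\theta^3\sqrt{\Delta_j}-\Delta_j\le C^2\theta^6/4$, we obtain (9). □

The third lemma contains the sum rules on the manifold.

**LEMMA 3.5.** *Let $\omega_1,\dots,\omega_n\ge0$ have sum one, and let $\psi_k$ be convex and $\omega_kL$-Lipschitz on $U$. Suppose that $y_0$ minimizes $\sum_{k=1}^n\psi_k$ on $W$ up to $\delta\ge0$, and put $\psi_0=L\,d(\cdot,W)$. Then there are $v_k\in T$ and $e_k\ge0$, $0\le k\le n$, such that*

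$$\sum_{k=0}^nv_k=0,\qquad\psi_k(y)\ge\psi_k(y_0)+\langle v_k,\Phi(y)\rangle-e_k,\quad\forall y\in U,\tag{14}$$

*with any one of the following specifications.*

(i) *$\Phi$ is a suitable member of $\mathcal C$, and $\sum_ke_k\le\delta$.*

(ii) *$\Phi=\log$ and $\sum_ke_k\le\delta+3R(\kappa L\delta^2)^{1/3}$, provided that $R<\infty$ and the curvature on $U$ is at least $-\kappa$.*

(iii) *$\Phi=\log$ and $\sum_ke_k\le C\delta^{4/5}$, provided that the geometric hypotheses of Theorem 3.2(iii) hold, $\delta\le1$, and $\psi_k$ is $\omega_k\beta$-smooth for $k\ge1$.*

*Proof.* We may assume that $H$ is not a point. Put $\psi=\sum_{k=0}^n\psi_k$, $L_0=L$ and $L_k=\omega_kL$. Projection onto $W$ increases neither $\psi$ nor $d(\cdot,y_0)$. In particular, $\psi\ge\psi(y_0)-\delta$ on $U$. If $\delta=0$, all three statements follow from (b), so let $\delta>0$.

(i) For $t>0$, the function $\psi+t\,d(\cdot,y_0)$ attains its minimum over $U$ at some $\bar y=\exp u\in W$. By (b), there are $v_k$ with $P_uv_k\in\partial\psi_k(\bar y)$ and

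$$|v_k|\le L_k,\qquad\Big|\sum_kv_k\Big|\le t,\qquad\Big\langle\sum_kv_k,u\Big\rangle\le0.$$

The inequalities in (14) hold with $\Phi=\Phi_{\bar y}$ and $e_k=\psi_k(y_0)-\psi_k(\bar y)+\langle v_k,u\rangle$. These numbers are nonnegative and have sum at most $\delta$. Let $t\to0$ along a sequence for which the vectors, numbers and charts converge.

(ii) Let $0<r\le R$. The minimum of $\psi$ over $\{y\in U\mid d(y,y_0)\le r\}$ is attained at some $\bar y=\exp u\in W$. This point also minimizes $\psi+2L\max\{d(\cdot,y_0)-r,0\}$ on $U$. By (b), there are $v_k$ with $P_uv_k\in\partial\psi_k(\bar y)$ and $\sum_kv_k=-tu$, where $t\ge0$, and $t=0$ unless $|u|=r$.

For $\exp q\in U$ with $|q|\le r$, Proposition 2.4(i) gives

$$\psi_k(\exp q)\ge\psi_k(\bar y)+\langle v_k,q-u\rangle-\kappa L_kr^3.$$

Since $t\langle u,q-u\rangle\le0$, we may replace $v_0$ by $v_0+tu$. Then (14) holds for the points of $U$ within distance $r$ of $y_0$, with nonnegative errors $e_k$ of sum at most $\delta+2\kappa Lr^3$.

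For $\exp q\in U$ with $|q|>r$, convexity along the ray gives

$$\psi_k(\exp q)-\psi_k(y_0)\ge\frac{|q|}r\Big(\psi_k\big(\exp(rq/|q|)\big)-\psi_k(y_0)\Big)\ge\langle v_k,q\rangle-\frac Rre_k.$$

Thus (14) holds on $U$ with total error at most $(R/r)(\delta+2\kappa Lr^3)$. Choose $r=\min\{R,(\delta/(\kappa L))^{1/3}\}$, with $r=R$ if $\kappa L=0$.

(iii) For $k\ge1$, let $\chi_k$ be the convex envelope of $\psi_k\circ\exp-\psi_k(y_0)$ on $V=\{u\mid|u|<\rho\}$. It is finite, and $\chi_k(0)=0$ because $\partial\psi_k(y_0)\ne\emptyset$. Lemma 3.4, applied to $(\psi_k-\psi_k(y_0))/\omega_k$, yields

$$\theta\chi_k(u)\ge\psi_k(\exp\theta u)-\psi_k(y_0)-C\omega_k\theta^5.$$

This is also true if $\omega_k=0$, since $\psi_k$ is then constant. Hence $\sum_k\chi_k\ge-\delta/\theta-C\theta^4$ on $V$. Take $\theta=\delta^{1/5}/4$ and apply Theorem 2.3, setting $v_0=0$ and $e_0=0$. Extension along rays from radius $\rho/2$, as in (ii), multiplies the errors by at most $2R/\rho$. □

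*Proof of Theorem 3.2.* (i)–(iii) Take the multipliers of Lemma 3.1 and put $\delta=\gamma\varepsilon+\langle\mu,g(z_0)\rangle$. By (4) and feasibility, $0\le\delta\le\gamma\varepsilon$. Apply Lemma 3.3 to the functions

$$(\lambda_i+\gamma h_i)(f_i-f_i(z_0)),\qquad\mu_j(g_j-g_j(z_0)),$$

whose coefficients $\omega_k$ have sum one. We have $\psi_k(y_0)\le0$, and $y_0$ minimizes $\sum_{k\ge1}\psi_k$ on $W$ up to

$$\delta'=\delta-\alpha'+\sum_{k\ge1}\psi_k(y_0)\in[0,\delta].$$

Apply Lemma 3.5 with $\delta'$. Then

$$(x_k^*,v_k)\in\partial^\Phi_{e_k-\psi_k(y_0)}\varphi_k(z_0),\qquad(x_M^*,v_0)\in N^\Phi_{\alpha'+e_0}(M\times W,z_0).$$

The sum of these pairs lies in $\operatorname{Im}(A^t)\times\{0\}$, so (6) holds. Their tolerances add up to $\delta-\delta'+\sum_{k\ge0}e_k$. The three bounds of Lemma 3.5 give (7) with the stated excesses.

(iv) Let $A^t\xi$ be the element of $\operatorname{Im}(A^t)$ used in (6). When we add the defining inequalities, the terms containing $\Phi$ cancel. By (7),

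$$\langle\lambda+\gamma h,f(z)-f(z_0)\rangle+\langle\mu,g(z)\rangle+\langle\xi,Ax-b\rangle\ge-\gamma\varepsilon-\tau\tag{15}$$

for all $z=(x,y)\in M\times W$. If $z\in K$ and $f(z)\le f(z_0)$, this gives $\gamma\langle h,f(z_0)-f(z)\rangle\le\gamma\varepsilon+\tau$. □

**REMARK 3.6.** (i) When $\tau=0$, strict inequality in (7) forces $\gamma>0$. Parts (i) and (iv), with $H$ a point, therefore contain Theorem 3.2 of Gutiérrez et al. (2005). We have stated explicitly the continuity used in their proof.

(ii) Consider Slater's condition:

(SCQ) Some $z\in(Q\cap M)\times W$ satisfies $g_j(z)<0$ for all $j$.

Under (SCQ), inequality (15) shows that every certificate with zero excess has $(\lambda,\gamma)\ne0$. If $\gamma=0$, then $z_0$ minimizes $\langle\lambda,f\rangle$ on $K$. Hence the condition in Theorem 3.2(i) is necessary and sufficient at every feasible point that is not a weak Pareto solution.

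We next show that the usual chart requires an excess whenever there is curvature.

**PROPOSITION 3.7.** *Theorem 3.2(i) holds with $\Phi=\log$ for all problems (1) on $H$ if and only if $H$ is flat.*

*Proof.* If $H$ is flat, then $\mathcal C=\{\log\}$. Conversely, fix $y_0$, orthonormal vectors $e,w\in T$, and $s,t>0$. Let $W$ be the closed $s$-neighbourhood of the geodesic $\exp(\mathbb Re)$, and put $y_1=\exp(te+sw)$. Take $X=\{0\}$, $U=H$, $m=0$, $p=1$, $f=d(\cdot,y_1)$ and $\varepsilon=f(y_0)-\min_Wf$.

A certificate with zero excess gives an $\eta$-subgradient $v$ of $f$ such that $-v$ is an $\alpha$-normal to $W$, with $\eta+\alpha\le\varepsilon$. Since $\log W$ contains $\mathbb Re$ and the ball of radius $s$, we have $\langle v,e\rangle=0$ and $s|v|\le\alpha$. Thus

$$0=f(y_1)\ge f(y_0)+s\langle v,w\rangle-\eta\ge\min_Wf,$$

so $y_1\in W$. Letting $s\to0$ gives $|d_{te}\exp(w)|\le1$. This norm equals $1-\sec(e,w)t^2/6+O(t^3)$, where $\sec(e,w)\le0$ is the sectional curvature. Hence $\sec(e,w)=0$. □

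To prove sharpness we construct a convex function on the hyperbolic plane of curvature $-1$. Let $(r,\vartheta)$ be polar coordinates about a point $o$. Let $c$ be the unit speed geodesic with $c(0)=o$ and direction $\vartheta=0$, which we call the axis.

**LEMMA 3.8.** *There is a nonnegative convex $3/2$-Lipschitz function $F$, symmetric about the axis, such that $F=r/2$ on the rays $\vartheta=\pm\pi/3$ and*

$$F(c(t))-(1+a)t\ge-\tfrac43a^{3/2},\qquad t\in\mathbb R,\quad0<a\le1/16.\tag{16}$$

*Proof.* In the hyperboloid model, the coordinate $Y=\sinh r\cos\vartheta$ has Hessian $YI$. The signed distance $s$ to the geodesic $\{2Y=\cosh r\}$ satisfies $\sqrt3\sinh s=2Y-\cosh r$. The half-plane $s\ge0$ lies inside the sector $|\vartheta|<\pi/3$. Define

$$F=\begin{cases}F_1=r/2,&\cos\vartheta\le1/2,\\ F_2=Y+(r-\sinh r)/2,&\cos\vartheta\ge1/2,\ s\le0,\\ F_3=(r+e^{-r}+\sqrt3\,s)/2,&s\ge0.\end{cases}$$

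We have

$$F_2=F_1+\sinh r\,(\cos\vartheta-1/2)=(r+e^{-r}+\sqrt3\sinh s)/2.$$

Thus $F$ is continuous and nonnegative, and it is $C^1$ across $s=0$. Near the two rays it equals $\max\{F_1,F_2\}$.

The function $F_1$ is convex. So is $F_3$ on its half-plane, since $r+e^{-r}$ is convex and nondecreasing in $r\ge0$. In the sector, the Hessian of $F_2$ has eigenvalues

$$\sinh r\,(\cos\vartheta-\tfrac12)\ge0,\qquad Y-\tfrac12(\cosh r-1)\coth r\ge\frac{\cosh r-1}{2\sinh r}\ge0.$$

A geodesic that avoids $o$ and differs from $s=0$ crosses each interface at most once. Along it, $F$ is piecewise convex and its derivative can only jump upward. By continuity, $F$ is convex along every geodesic.

In the middle region, $-1/\sqrt3\le\sinh s\le0$, so $|\nabla F_2|\le(1+\sqrt3\cosh s)/2\le3/2$. The same bound is immediate in the other two regions.

Finally, $F(c(t))=(t+\sinh t)/2$ for $0\le t\le1/2$. The convex function on the left of (16) has negative right derivative at $0$ and nonnegative derivative at $2\sqrt a\le1/2$. Between these points it is at least $t^3/12-at\ge-\frac43a^{3/2}$. □

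**THEOREM 3.9.** *Let $X=Q=M=\mathbb R$, $p=2$, $m=0$ and $h=(1/2,1/2)$.*

(i) *Let $\kappa,L,R>0$ and $0<\varepsilon\le L/(144\sqrt\kappa)$. On the hyperbolic plane of curvature $-\kappa$, there is a problem (1) with these constants and a point $z_0\in\operatorname{Min}_{\varepsilon,h}(f,K)$ at which every certificate with chart $\log$ has excess*
$$\tau\ge\tfrac18R(\kappa L\varepsilon^2)^{1/3}-\varepsilon.$$

(ii) *Let $0<\varepsilon\le2^{-10}$. There is such a problem with $\kappa=L=1$, $R=3$, data that are $2$-smooth in $y$, and $W$ the closed ball of radius $2$ about $y_0$, for which every certificate with chart $\log$ has excess*
$$\tau\ge\tfrac1{128}\varepsilon^{4/5}-\varepsilon.$$

*Proof.* In both parts we take

$$f_1(x,y)=\psi_1(y)-x,\qquad f_2(x,y)=\psi_2(y)+x,\qquad z_0=(0,y_0),$$

and $U$ is the open ball of radius $R$ about $y_0$. If $y_0$ minimizes $\psi_1+\psi_2$ up to $2\varepsilon$, then $z_0\in\operatorname{Min}_{\varepsilon,h}(f,K)$.

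The $X^*$-component of (6) forces both coefficients $\lambda_i+\gamma h_i$ to equal $1/2$. Suppose that $q_+$, $q_-$ and $\bar q=(q_++q_-)/2$ belong to $\log W$. Average the subgradient inequalities for $f_1/2$ at $q_\pm$. Add the inequalities for $f_2/2$ and for the normal set at $\bar q$. By (7),

$$2(\varepsilon+\tau)\ge\psi_1(y_0)-\frac{\psi_1(\exp q_+)+\psi_1(\exp q_-)}2+\psi_2(y_0)-\psi_2(\exp\bar q).\tag{17}$$

In curvature $-1$, let $B$ be the Busemann function of the axis, with $B(c(t))=-t$. It is convex, 1-Lipschitz, 1-smooth and symmetric about the axis. A convex function with this symmetry has the same infimum on the plane as on the axis, because the midpoint of a point and its mirror image lies on the axis.

(i) By rescaling distances and values, we may assume $\kappa=1$ and $L=3/2$. Put

$$a=(3\varepsilon/2)^{2/3}\le1/16,\qquad\psi_1=F,\qquad\psi_2=(1+a)B,\qquad y_0=o.$$

By (16), $y_0$ minimizes $\psi_1+\psi_2$ up to $2\varepsilon$. Let $W$ be the closed ball of radius $R/2$ about $o$, and let $q_\pm$ have length $R/2$ and angles $\pm\pi/3$. Then $\exp\bar q=c(R/4)$, and (17) gives $2(\varepsilon+\tau)\ge aR/4$. The claim follows from $a\ge(L\varepsilon^2)^{1/3}$.

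(ii) We smooth $F$ by a Moreau envelope (see Azagra and Ferrera, 2006), a device also used for lower bounds by Criscitiello and Boumal (2023). Put $a=\varepsilon^{2/5}\le1/16$, $\sigma=a/16$, $y_0=c(\sigma)$ and

$$\psi_1(y)=\min_{y'}\{\sigma F(y')+\tfrac12d(y,y')^2\},\qquad\psi_2=\sigma(1+a)B.$$

The function $\psi_1$ is convex by (a), and $0\le\psi_1\le\sigma F$. A minimizer $y'$ satisfies $d(y,y')\le3\sigma\le1$. By (2), $\psi_1$ is touched from above at each point by a smooth function with gradient norm at most $1$ and Hessian less than $2I$. Hence $\psi_1$ is 1-Lipschitz and 2-smooth, and so is $\psi_2$.

Applying the reflection argument jointly to $(y,y')$ and using (16), we get

$$\inf(\psi_1+\psi_2)=\inf_{t,t'}\{\sigma F(c(t'))+\tfrac12(t-t')^2-\sigma(1+a)t\}\ge-\tfrac43\sigma a^{3/2}-\tfrac12\sigma^2(1+a)^2.$$

The value of $\psi_1+\psi_2$ at $y_0$ is at most $\sigma^2/2-\sigma^2(1+a)$. It therefore exceeds the infimum by at most $\frac43\sigma a^{3/2}+\frac12\sigma^2a^2\le\varepsilon$.

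Let $y_\pm$ have polar coordinates $(1,\pm\pi/3)$ about $o$, and put $q_\pm=\log_{y_0}y_\pm$. By symmetry, $\exp\bar q=c(\sigma+\ell)$, where $\ell=\langle q_\pm,c'(\sigma)\rangle$. The function $t\mapsto\langle\log_{c(t)}y_\pm,c'(t)\rangle$ equals $1/2$ at $0$. By (2), its derivative on $[0,\sigma]$ lies in $[-3,-1]$, so $\ell\ge1/2-3\sigma$. Now (17) gives

$$2(\varepsilon+\tau)\ge\sigma\big((1+a)(\tfrac12-3\sigma)-\tfrac12\big)\ge\frac{\sigma a}4=\frac{\varepsilon^{4/5}}{64}.\qquad\square$$

## 4. Approximate Saddle-Point Theorems

Because Theorem 3.2(i) has no excess, Corollary 4.7 of Gutiérrez et al. (2005) extends with its original tolerance. We use their construction of rank one multipliers.

Let $\mathcal L$ be the set of pairs $S=(S_1,S_2)$, where $S_1$ is a nonnegative $p\times m$ matrix and $S_2$ is a $p\times l$ matrix. Put

$$\Psi(z,S)=f(z)+S_1g(z)+S_2(Ax-b),\qquad z=(x,y)\in M\times W.$$

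**DEFINITION 4.1.** Let $e\in\mathbb R^p_+$. A pair $(z_0,S)\in(M\times W)\times\mathcal L$ is an *$e$-Pareto saddle-point* of $\Psi$ if, for all $z\in M\times W$ and $S'\in\mathcal L$, neither $\Psi(z_0,S)-\Psi(z,S)$ nor $\Psi(z_0,S')-\Psi(z_0,S)$ belongs to $e+(\mathbb R^p_+\setminus\{0\})$.

**THEOREM 4.2.** *Suppose that problem (1) satisfies (SCQ). Let $\varepsilon>0$ and $\bar\varepsilon\in\operatorname{int}(\mathbb R^p_+)$, with $\langle h,\bar\varepsilon\rangle\ge1$. For every $z_0\in\operatorname{Min}_{\varepsilon,h}(f,K)$, there is $S\in\mathcal L$ such that $(z_0,S)$ is an $\varepsilon\bar\varepsilon$-Pareto saddle-point of $\Psi$.*

*Proof.* By Theorem 3.2(i), inequality (15) holds with $\tau=0$. By Remark 3.6, $\zeta=\lambda+\gamma h\ne0$. Define

$$S_1=\frac{\bar\varepsilon\mu^t}{\langle\zeta,\bar\varepsilon\rangle},\qquad S_2=\frac{\bar\varepsilon\xi^t}{\langle\zeta,\bar\varepsilon\rangle}.$$

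Then (15) gives $\langle\zeta,\Psi(z_0,S)-\Psi(z,S)\rangle\le\gamma\varepsilon$. On the other hand, $\langle\zeta,\varepsilon\bar\varepsilon+v\rangle>\gamma\varepsilon$ for every $v\in\mathbb R^p_+\setminus\{0\}$, because $\lambda\ne0$ or $\gamma>0$. This proves the first requirement.

By (7), $-\langle\mu,g(z_0)\rangle\le\gamma\varepsilon\le\varepsilon\langle\zeta,\bar\varepsilon\rangle$. Hence

$$\Psi(z_0,S')-\Psi(z_0,S)\le-S_1g(z_0)\le\varepsilon\bar\varepsilon,$$

which proves the second. □

## 5. Conclusions

For geodesically convex data that are Lipschitz in the manifold variable, the Fritz John rule for Helbig's solutions keeps its tolerance if the chart is chosen with the multipliers. The saddle-point theorem also keeps its tolerance under Slater's condition.

With the usual ε-subdifferential on a bounded domain, curvature adds an error of order $\varepsilon^{2/3}$. Under the hypotheses of Theorem 3.2(iii), the order is $\varepsilon^{4/5}$. Both orders are attained on the product of a line and a hyperbolic plane; we do not claim that they are attained on every curved manifold. As in the linear theory, a certificate with $\gamma=0$ need not imply approximate efficiency in Helbig's sense.
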